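# An unconditional lower bound for optimal multiple change-point detection with the Poisson loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pruned dynamic programming finds the best segmentation of $n$ observations in $K$ segments in $O(Kn^2)$ time, and usually much faster. We ask how fast any exact algorithm can be. For the Poisson loss and $100\le K\le\sqrt n$, we prove that every exact algorithm built from real arithmetic, comparisons and logarithms needs $\Omega(Kn)$ steps on some signal of counts, the size of the counts being unrestricted. The proof uses no complexity hypothesis, and the bound reaches $n^{3/2}$. It is tight up to logarithmic factors, since a randomized algorithm in the same model takes $O(Kn\log^2n)$ expected steps. For real-valued signals the lower bound extends to the binomial and negative binomial losses, and it holds even if arithmetic is free and exponentials and exact root finding are available. For the quadratic loss we obtain it only for algorithms that treat the loss as a black box.

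## 1 Introduction

Cutting a signal into $K$ homogeneous segments is a routine step in the analysis of genomic and economic data. When homogeneity is measured by a loss, dynamic programming (DP) finds the best segmentation in $\Theta(Kn^2)$ time ([4], [2]). Rigaill [17] introduced a pruned DP for losses that are convex in one real parameter, such as the quadratic and Poisson losses. Its worst case is still $\Theta(Kn^2)$, but he expressed the hope of a run-time nearer to $O(Kn)$ on roughly piecewise constant signals.

That algorithm has since been implemented for count data [8], and many other exact pruning rules have appeared ([13], [16], [19], [18]). Their analyses concern particular algorithms and do not say what a different method could achieve. The usual way to address this is a reduction from a problem believed to be hard, as in [14] for shortest paths with a bounded number of edges. However, both hypotheses used in [14] were refuted in 2026 [1].

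Here we prove a lower bound that needs no hypothesis. A segment is a set $r=\,]s,t]=\{s+1,\dots,t\}$, of length $|r|=t-s$. Given observations $Y_1,\dots,Y_n$ and a loss $\gamma$, put

$$g_r(\mu)=\sum_{i\in r}\gamma(Y_i,\mu),\qquad c_r=\inf_\mu g_r(\mu).$$

The problem is to output a partition $m$ of $]0,n]$ into $K$ segments that minimizes $\sum_{r\in m}c_r$. The right ends of the segments, other than $n$, are its change-points. Our main examples have the form $\gamma(y,\mu)=A(\mu)-y\mu$:

- Poisson: $A(\mu)=e^\mu$, with $y>0$;
- binomial: $A(\mu)=\log(1+e^\mu)$, with $0<y<1$;
- negative binomial: $A(\mu)=-\nu\log(1-e^\mu)$ for $\mu<0$, with $y>0$ and a fixed $\nu>0$.

A *program*, for given $n$ and $K$, works on real registers that initially hold the observations and arbitrary real constants. A step is one of $+,-,\times,\div$, a logarithm, a sign test or a coin flip. Control and addressing depend on the data only through sign tests. A *run* is a finite sequence of steps, with the outcomes of its tests and flips, that ends with an output. The program is *exact* on a set of signals if every run on such a signal outputs an optimal segmentation. This is the computation tree model of [5] with logarithms and coins. We write

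$$q^*=10^{-5}\,n\min(K,\sqrt n).$$

**Theorem 1.1** *Let $n\ge10^4$ and $100\le K\le n/2$. If a program is exact for the Poisson loss on all signals of positive integers, then there is such a signal on which every run takes at least $q^*$ steps.*

An *extended program* may also compute exponentials, real roots of polynomials, and solutions of $g_r(\mu)=c$. The pruned DP of [17] is an example.

**Theorem 1.2** *Let $n\ge10^4$ and $100\le K\le n/2$, and take one of the three losses above. If an extended program is exact on all real signals in the stated range, then there is such a signal on which every run computes at least $q^*/2$ logarithms, exponentials or solutions of $g_r(\mu)=c$, however many other steps it takes.*

These two lower bounds are the main results. The next statement shows that they are tight up to a factor $O(\log^2n)$ when $K\le\sqrt n$.

**Theorem 1.3** *Let $\gamma(y,\cdot)$ be finite and convex on a fixed open interval, with all $c_r$ finite. Assume that in constant time one can compute $c_r$, form the intervals $\{g_r\le c\}$ and $\{g_r<c\}$, and compare two of their end-points. Then optimal segmentations in $1,\dots,K$ segments can be found without error in $O(Kn\log^2n)$ expected time on every signal. For the Poisson loss this is achieved by a program, and zero observations are allowed.*

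The model has no rounding operation, and the counts in Theorem 1.1 may be very large. The lower bounds therefore say nothing about bounded counts on a word RAM, or about approximate solutions. For $K$ much larger than $\sqrt n$, a gap remains between $n^{3/2}$ and $Kn$.

Counting non-rational operations goes back to Shamos and Yuval [20], who showed that the mean distance between $n$ points requires $\Omega(n^2)$ square roots. In their problem all the roots appear in the output. Here the output is discrete, and even its Poisson cost involves only $K$ logarithms. Computation trees with transcendental gates were studied by other methods in [11]. We use a differential-algebraic device from Ax's work on Schanuel's conjecture [3]. Other borrowed ideas are credited where they are used.

Section 2 reduces the lower bounds to a statement on certificates and gives the main idea. Section 3 describes the algorithm. Section 4 builds a signal with many optimal segmentations, and Section 5 deduces the lower bound from it. Section 6 treats the quadratic loss.

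## 2 From algorithms to certificates

Let $S_t=Y_1+\dots+Y_t$, and let $x_r=S_t-S_s$ for $r=\,]s,t]$. For our three losses, minimizing the cost is the same as maximizing the *gain*

$$\Gamma_m=\sum_{r\in m}|r|\,\Phi(x_r/|r|),\tag{1}$$

where $\Phi(y)$ is respectively $y\log y$, $\;y\log y+(1-y)\log(1-y)$, and $y\log y-(y+\nu)\log(y+\nu)$. In each case

$$\Phi(y)=\sum_{a\in\mathcal A}\lambda_a\,(y-a)\log|y-a|,\tag{2}$$

where $\mathcal A$ is finite, all $\lambda_a\neq0$, and $\Phi''>0$ on an open interval $\mathcal Y$ of observations that avoids $\mathcal A$. The quadratic loss corresponds to $\Phi(y)=y^2$ in (1).

A *certificate of size $q$* is a system in $Y$ and finitely many auxiliary real variables. It consists of finitely many real polynomial equations and strict inequalities, together with $q$ relations $u_j=\log v_j$ between variables. It *accepts* $Y\in\mathcal Y^n$ if it has a solution with this $Y$. It is *sound* if one segmentation in $K$ segments is optimal for all the signals that it accepts.

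**Theorem 2.1** *Let $n\ge10^4$, $100\le K\le n/2$, and let $\Phi$ be as in (2). No countable family of sound certificates of size less than $q^*$ accepts all signals in $\mathcal Y^n$.*

Theorem 1.2 follows. A run gives finitely many sound certificates, with one variable for each computed number. A logarithm or an exponential uses one relation $u=\log v$. A solution of $g_r(\mu)=c$ uses at most two, and all other steps are semialgebraic. There are countably many runs. Theorem 1.1 follows from Theorem 2.1 and Lemma A.2, which passes from counts to real signals.

The idea of the proof is as follows. A competitor that is clearly worse can be discarded using rational approximations of the logarithm, so a hard signal must have ties. A tie at an isolated signal can be built into the constants of a program, so the ties must persist along a family of signals. A signal has $n$ degrees of freedom, which lets us maintain $\Theta(n)$ ties. We arrange that each tied segmentation has $\Theta(\min(K,\sqrt n))$ segments of its own. We then show that a certificate with too few logarithms also accepts a nearby signal on which its answer is wrong.

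## 3 Algorithm

Let $C_{k,t}$ be the optimal cost of $]0,t]$ in $k$ segments. Fix $k\ge2$ and put $a_s=C_{k-1,s}$. It suffices to compute

$$C_{k,t}=\min_{k-1\le s<t}\{a_s+c_{]s,t]}\},\qquad k\le t\le n,$$

together with minimizers, in $O(n\log^2n)$ expected time. We combine the interval bound of [17, Theorem A.3] with the random sampling of Clarkson and Shor [7].

**Lemma 3.1** ([17]) *Let $f_1,\dots,f_d$ be such that $f_j-f_i$ is convex for $i<j$. Label each $\mu$ with the largest index attaining $\min_i f_i(\mu)$. The labels form at most $2d-1$ intervals.*

**Proof** For $i<j$, the interval $\{f_j\le f_i\}$ contains every point labelled $j$ and no point labelled $i$. So the pattern $j,i,j$ never occurs. The labels form a Davenport–Schinzel sequence of order two, which has length at most $2d-1$ [21]. ■

Let $\mathcal C$ be a set of candidates containing $k-1$, and let $b_t$ be given numbers. Say that $s\in\mathcal C$ *beats* $t$ if $s<t$ and $a_s+c_{]s,t]}<b_t$. Let $N_t$ be the number of candidates that beat $t$.

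**Proposition 3.2** *All the values $\min\big(b_t,\ \min_{s\in\mathcal C,\,s<t}\{a_s+c_{]s,t]}\}\big)$ can be computed in $O\big((n+\sum_tN_t)\log n\big)$ time.*

**Proof** Put $G_t=g_{]0,t]}$, and split $\{k,\dots,n\}$ recursively into halves. For each block $B$ define

$$P_B=\min_{s\in\mathcal C\cap B}(a_s-G_s),\qquad P_{<B}=\min_{s\in\mathcal C,\ s<\min B}(a_s-G_s),\qquad F_B=\min_{t\in B}(G_t-b_t).$$

Lemma 3.1 applies to all three, with ties resolved in favour of the smallest $s$ and the largest $t$. We compute all $P_B$ and $F_B$ from the leaves upwards, by merging lists of labelled intervals, in $O(n\log n)$ time.

Call $\mu$ *active* for $B$ if $P_{<B}(\mu)+F_B(\mu)<0$. Let $\mathcal L_B$ be the sorted list of maximal active intervals on which the pair of labels $(s,t)$ is constant. Let $X$ be the set of candidates that appear in it. Each of them beats some $t\in B$, so $|X|\le\sum_{t\in B}N_t$.

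Overlaying the envelope of $X$ with $F_B$ gives at most $2|X|+2|B|$ intervals. In one with labels $(s,t)$, the active points are exactly those where the convex function $a_s+g_{]s,t]}-b_t$ is negative. Hence

$$|\mathcal L_B|\le2|B|+2\sum_{t\in B}N_t.\tag{3}$$

The list of the root involves only the candidate $k-1$ and is computed directly. Let $B'$ and $B''$ be the left and right halves of $B$. Then

$$P_{<B'}=P_{<B},\qquad P_{<B''}=\min(P_{<B},P_{B'}),\qquad F_{B'},F_{B''}\ge F_B.$$

So replacing $P_{<B}$ by $+\infty$ outside $\mathcal L_B$ changes neither $\mathcal L_{B'}$ nor $\mathcal L_{B''}$. Both are therefore obtained by merging lists in $O(|\mathcal L_B|+|B|)$ time.

At a leaf $\{t\}$, the required value is the minimum of $b_t$ and of $a_s+c_{]s,t]}$ over the labels $s$ of $\mathcal L_{\{t\}}$. Summing (3) over the blocks gives the time bound. ■

**Algorithm 1** Computing all $C_{k,t}$ for a given $k$

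```
d := ceil(log2 n) ;  Cand[d] := {k-1, ..., n-1}
for j = d-1 down to 0 do
    Cand[j] := k-1, and each other element of Cand[j+1] with probability 1/2
end for
compute each b[t] by direct minimization over Cand[0]
for j = 1 to d do
    update all b[t] by Proposition 3.2, with candidates Cand[j]
end for
return b
```

**Proof of Theorem 1.3** After round $j$, $b_t$ is the optimum over `Cand[j]`, so the output is correct. The set `Cand[0]` has expected size $O(1)$. In round $j$, if $N_t\ge i$ then the $i$ best candidates for $t$ in `Cand[j]` were all left out of `Cand[j-1]`. This has probability at most $2^{-i}$. Thus $\mathbb E N_t\le1$, and each round takes $O(n\log n)$ expected time. Lemma A.1 shows that a program suffices for the Poisson loss. ■

## 4 An example with many optimal segmentations

In this section the loss is quadratic, so $\Gamma_m=\sum_{r\in m}x_r^2/|r|$.

**Proposition 4.1** *Let $n\ge10^4$ and $100\le K\le n/2$. There are integers $J\ge1$ and $R\ge48J$ with $RJ\ge q^*$, and a real signal of length $n$ with exactly $R$ optimal segmentations $m_\pi$ in $K$ segments, such that for every $\pi$:*

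*(a) $m_\pi$ has a change-point $t_\pi$ that belongs to no other $m_{\pi'}$, and the two segments meeting at $t_\pi$ have different means;*

*(b) $m_\pi$ has a set $E_\pi$ of at least $5J-1$ segments that belong to no other $m_{\pi'}$;*

*(c) the end-points of these segments are change-points, and from the first to the last of them inclusive, no change-point of $m_\pi$ is equal to $t_\pi$ or common to all $R$ segmentations.*

We take

$$J=\lfloor\min(K,\sqrt n)/100\rfloor,\qquad L=\lfloor n/(202J)\rfloor,\qquad R=JL.$$

Then $L\ge\max(J,48)$ and $RJ\ge Jn/404\ge q^*$.

The optimal segmentations will follow arithmetic progressions along a ramp, the signal that gives the worst case in [17]. Lattice lines are used in a similar way as edge-disjoint shortest paths in [9]. Chains of vertices that consume a prescribed number of edges are used in [14].

**Step 1: from segmentations to paths.** Consider nodes $1,\dots,N$, a source $0$ and a sink $N+1$. Node $i$ has an in-point $(5i-2,\alpha_i)$, an out-point $(5i,\beta_i)$ and a price $w_i$. The heights $\alpha_i,\beta_i$ and the prices are arbitrary reals. The source has only an out-point and the sink only an in-point.

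For points $P=(\tau,\sigma)$ and $Q=(\tau',\sigma')$ with $\tau<\tau'$, put $d(P,Q)=-(\sigma'-\sigma)^2/(\tau'-\tau)$. By Cauchy–Schwarz,

$$d(P,Q)\ge d(P,M)+d(M,Q)\tag{4}$$

whenever the abscissa of $M$ lies strictly between those of $P$ and $Q$. Equality holds if the three points are collinear.

A *path* goes from the source to the sink through exactly $\kappa$ nodes, in increasing order. Its cost is the sum of their prices and of the terms $d(\text{out-point},\text{next in-point})$.

**Lemma 4.2** *For $1\le\kappa\le N$ there is a signal of length $5N+3$ whose optimal segmentations in $3\kappa+1$ segments correspond exactly to the cheapest paths. The change-points are $5i-2,5i-1,5i$ for the nodes $i$ of the path. For every node $i$, $Y_{5i-1}>0>Y_{5i}$.*

**Proof** We specify $S$ up to an additive constant. Put $S_{5i-2}=\alpha_i$ and $S_{5i}=\beta_i$. For a large $h$, let $S_{5i-1}$ be the larger solution $z$ of

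$$(z-\alpha_i)^2+(z-\beta_i)^2=2h^2-w_i.$$

Put $S_t=0$ elsewhere. The segmentation attached to a path then has gain $2\kappa h^2$ minus the cost of the path.

Call the positions $5i-1$ *peaks*. As $h\to\infty$, $S/h$ tends to the indicator of the peaks. It suffices to show that, for this limit, $3\kappa$ change-points give a gain of at most $2\kappa$, with equality only for paths.

In the limit, a segment of length $\ell$ gains $1/\ell$ if exactly one of its ends is a peak, and gains nothing otherwise. Give $\min(1/\ell,1/3)$ to the peak and the remainder to the other end. The remainder is $2/3$ if $\ell=1$, $1/6$ if $\ell=2$, and $0$ otherwise.

Peaks are five apart, and at distance at least four from the ends of the signal. So these ends receive nothing, and each change-point receives at most $2/3$. In case of equality, every change-point that is not a peak is adjacent to a chosen peak, and both segments at a chosen peak have length at most three. A position at distance two or three from a peak is adjacent to no peak, so both lengths are one. The change-points therefore form $\kappa$ triples. ■

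Only differences of abscissas matter, so from now on the nodes may be numbered by any interval of integers.

**Step 2: a family of lines.** The indices $\pi$ are the $R$ pairs $(p,x)$ of integers with $L<p\le L+J$ and $1\le x\le L$. The *line* $\pi$ consists of the points $(k,pk+x)$, $k\in\mathbb Z$.

Put $T_0=10L^2$ and $T_1=T_0+10JL$. Let $(k_\pi,s_\pi)$ be the last point of the line with second coordinate at most $T_0$. Let $(k'_\pi,s'_\pi)$ be the first with second coordinate above $T_1$. Since $k_\pi>10L^2/(L+J)-2$ and $k'_\pi\le T_1/L+1$, we have

$$k_\pi>4L,\qquad k_\pi\ge k_-:=10(L-J)-2,\qquad k'_\pi\le k_+:=10(L+J)+1.$$

We set $\kappa=k_+-k_-+1=20J+4$.

The function $\varphi(\ell)=(5\ell-2)^3/3$ is strictly convex on $[1,\infty)$. Define

$$U_p(k,t)=k\varphi(p)+\varphi'(p)(t-pk),\qquad U=\max_{L<p\le L+J}U_p.$$

**Lemma 4.3** *If $s_\pi=e_0<e_1<\dots<e_j=s'_{\pi'}$ are integers and $j=k'_{\pi'}-k_\pi$, then*

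$$U(k_\pi,s_\pi)+\sum_{i=1}^j\varphi(e_i-e_{i-1})-U(k'_{\pi'},s'_{\pi'})\ge0.\tag{5}$$

*Equality holds if and only if $\pi=\pi'$ and all the points $(k_\pi+i,e_i)$ lie on this line.*

**Proof** We first show that at a point of the line $(p,x)$ with $k>4L$, the maximum defining $U$ is attained only by $p$. On $[L+1,2L]$ we have $c\le\varphi''\le2c$, where $c=\varphi''(L+1)$. So at this point, for $p'\ne p$,

$$\begin{aligned}U_p-U_{p'}&=k\,[\varphi(p)-\varphi(p')-\varphi'(p')(p-p')]+x\,[\varphi'(p)-\varphi'(p')]\\&\ge\tfrac12kc\,(p-p')^2-2cL\,|p-p'|>0.\end{aligned}$$

Next let $t<t'$ be integers, and let $p$ attain the maximum at $(k+1,t')$. Then

$$U(k+1,t')-U(k,t)\le\varphi(p)+\varphi'(p)(t'-t-p)\le\varphi(t'-t),$$

and equality requires $t'-t=p$. Summing gives (5).

In case of equality, backward induction from $(k'_{\pi'},s'_{\pi'})$ puts all the points on the line $\pi'$. Then $(k_\pi,s_\pi)$ lies on both lines, and uniqueness of the maximizer gives $\pi=\pi'$. Conversely, $U$ increases by exactly $\varphi(p)$ at each step along the line $(p,x)$. ■

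**Step 3: the nodes.** Put $\Lambda=\kappa+2JL$. From left to right we place a left zone, a gap of $\Lambda$ nodes, the *ramp* nodes $T_0+1,\dots,T_1$, a second gap of $\Lambda$ nodes, and a right zone.

- The left zone contains the source, one *entry* node for each $\pi$, and *relay* nodes. They are ordered so that exactly $k_\pi-k_-$ relays lie between the source and entry $\pi$.
- The right zone contains one *exit* node for each $\pi$, relays, and the sink. Exactly $k_+-k'_\pi$ relays lie between exit $\pi$ and the sink.

Each zone needs at most $\kappa+R\le\Lambda$ nodes. Hence $N\le4\Lambda+10JL\le20JL$. Since $\Lambda\ge2L$, the integers $s_\pi$ and $s'_\pi$ lie in the gaps.

For every integer $t$, let $Q_t^-$ and $Q_t^+$ be the points of the parabola $\sigma=\tau^2$ with abscissas $5t-2$ and $5t$. With $\psi(\tau)=4\tau^3/3$, expanding gives

$$d(Q_s^+,Q_t^-)=\varphi(t-s)+\psi(5s)-\psi(5t-2)\qquad(s<t).\tag{6}$$

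We assign points and *base prices* as follows, where $\pi=(p,x)$.

- Ramp node $t$ has in-point $Q_t^-$, out-point $Q_t^+$ and base price $\psi(5t-2)-\psi(5t)$.
- Entry $\pi$ has in-height $0$. Its out-point $O_\pi$ is collinear with $Q^+_{s_\pi}$ and $Q^-_{s_\pi+p}$. Its base price is $U(k_\pi,s_\pi)-\psi(5s_\pi)-d(O_\pi,Q^+_{s_\pi})$.
- Exit $\pi$ has out-height $0$. Its in-point $I_\pi$ is collinear with $Q^+_{s'_\pi-p}$ and $Q^-_{s'_\pi}$. Its base price is $-U(k'_\pi,s'_\pi)+\psi(5s'_\pi-2)-d(Q^-_{s'_\pi},I_\pi)$.

Let $H$ be large. Left relays have in-height $0$ and out-height $H$. Right relays have in-height $H$ and out-height $0$. Their base price is $0$. The source and the sink have height $H$, and in this step they count as a left and a right relay. Gap nodes have heights $0$ and price $H^3$, so cheapest paths avoid them.

The *length* of a step from $i$ to $i'$ is $5(i'-i)-2$. For a node $i$ of the left zone other than the source, let $1/\rho_i$ be the length of the step to $i$ from the last relay before $i$. Put $\delta=1/(5\Lambda)$. Then $\rho_i>\delta$, while every step across a gap has length above $1/\delta$. We add $\rho_iH^2$ to the price of $i$ if it is a relay, and $(\rho_i-\delta)H^2$ if it is an entry. The right zone is treated symmetrically.

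Call a path *regular* if it visits, in order, all the relays before some entry, that entry, some ramp nodes (possibly none), some exit, and all the relays after that exit. The line $\pi$ defines a regular path with exactly $\kappa$ nodes.

We claim that for large $H$ every cheapest path is regular. Take a path that avoids the gaps. The coefficient of $H^2$ in its cost is at least the sum of a left part and a symmetric right part. The left part consists of the coefficients of the prices in the left zone, and of $-1/\text{length}$ for each step leaving a left relay.

For a visited node $i$ of the left zone other than the source, combine $\rho_i$ with the term of the step into $i$. The result is nonnegative. It is zero only if the step comes from the last relay before $i$, and it exceeds $\delta$ if the step comes from an entry. This more than compensates the term $-\delta$ of each entry that is not the last visited node of the zone.

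That last node leaves $-\delta$ if it is an entry. If it is a relay, it leaves $-1/\text{length}>-\delta$. So the left part is at least $-\delta$, with equality only if the path is regular in that zone. The same holds on the right. For a regular path the terms involving $H$ total exactly $-2\delta H^2$. This proves the claim.

**Step 4: the cheapest paths.** A regular path with entry $\pi$ and exit $\pi'$ has $k'_{\pi'}-k_\pi-1$ ramp nodes, since it has $\kappa$ nodes in all. Use (4) to insert $Q^+_{s_\pi}$ after $O_\pi$ and $Q^-_{s'_{\pi'}}$ before $I_{\pi'}$, and then apply (6). The terms in $\psi$ cancel, and the cost is at least $-2\delta H^2$ plus the left side of (5).

For the path of a line, both uses of (4) are equalities. By Lemma 4.3, the cheapest paths are exactly the $R$ paths of the lines.

Lemma 4.2 now gives a signal of length $n'\le101JL\le n/2$ with exactly $R$ optimal segmentations in $K'=60J+13<K$ segments. Let $t_\pi$ be the peak of entry $\pi$. This gives (a).

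Let $E_\pi$ consist of the segments that join consecutive ramp nodes of the path $\pi$. There are at least $\lfloor10JL/p\rfloor-1\ge5J-1$ of them. Such a segment determines $p$ and then $x$, because $1\le x<p$. This gives (b). Two lines with the same $p$ and different $x$ share no ramp node, which gives (c).

Finally, append $K-K'$ nonempty constant stretches of total length $n-n'$, with very large jumps at the junctions. Every optimal segmentation cuts at each junction. It places all other change-points in the original part. Indeed, the optimal quadratic cost decreases strictly with the number of segments until it is zero, and it is positive for $K'$ segments because the segments of $E_\pi$ are not constant. Properties (a) to (c) are preserved. ■

## 5 Worst case complexity

We now prove Theorem 2.1, keeping the segmentations $m_\pi$ of Proposition 4.1. Call $t\in\{1,\dots,n\}$ *free* if it is none of the $t_\pi$. We first move the ties to the loss under study and make them persist.

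**Lemma 5.1** *Let $\Phi$ be real analytic, with $\Phi''>0$ on an open interval $\mathcal Y$. There are an open ball $\Omega$ of values of the free sums $S_t$, and analytic functions $S_{t_\pi}$ on $\Omega$, such that every resulting signal lies in $\mathcal Y^n$ and has exactly the $m_\pi$ as maximizers of (1).*

**Proof** Fix $y_0\in\mathcal Y$ and put

$$\Phi_\eta(y)=\frac{2\,[\Phi(y_0+\eta y)-\Phi(y_0)-\eta y\,\Phi'(y_0)]}{\eta^2\,\Phi''(y_0)}.$$

For bounded $y$ this extends analytically to $\eta=0$, with $\Phi_0(y)=y^2$. For small $\eta>0$, the best segmentations of $y_0+\eta Y$ for $\Phi$ are those of $Y$ for $\Phi_\eta$.

Let $\Gamma^*$ be the optimal gain in Proposition 4.1, and consider the $R$ equations $\Gamma_{m_\pi}=\Gamma^*$ for $\Phi_\eta$. At that signal and $\eta=0$, their Jacobian in the $S_{t_\pi}$ is diagonal and invertible, by (a). The implicit function theorem solves them analytically in $\eta$ and the free sums. All other segmentations remain strictly worse nearby. Fix a small $\eta>0$ and pass to the sums $y_0t+\eta S_t$. ■

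Let $\Phi$ be as in (2), and suppose that countably many sound certificates accept all these signals. Writing each logarithmic relation as $v=e^u$, the solutions of a certificate above $\Omega$ form a semianalytic set. Such a set is a countable union of analytic submanifolds [6].

By Sard's theorem, one of these submanifolds has a point where its projection to $\Omega$ is a submersion. After shrinking $\Omega$, we therefore have one certificate and an analytic solution $\Xi$ of it on $\Omega$. The coordinates of $\Xi$ are the $Y_i$ and the auxiliary variables. Let $q$ be the size of this certificate and $m^*$ its segmentation. We must show that $q\ge q^*$.

Let $\mathbb F$ be the field of fractions of the real analytic functions on $\Omega$. A *derivation* is an $\mathbb R$-linear map $D:\mathbb F\to\mathbb F$ with $D(fg)=f\,Dg+g\,Df$. Derivations form a vector space over $\mathbb F$, closed under the bracket $[D,D']=DD'-D'D$. It contains $\partial_t=\partial/\partial S_t$ for each free $t$.

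A general derivation need not respect logarithms. For an analytic function $v$ without zeros, we measure the failure by the linear form

$$\omega_v(D)=D(\log|v|)-\frac{Dv}{v}.$$

We have $\partial_t\log|v|=\partial_tv/v$ and $\partial_t(Dv/v)-D(\partial_tv/v)=([\partial_t,D]v)/v$. Hence

$$\omega_v([\partial_t,D])=\partial_t\big(\omega_v(D)\big).\tag{7}$$

These forms and this identity are the device borrowed from [3]. Call $D$ *admissible* if $\omega_{v_j}(D)=0$ for the $q$ relations $u_j=\log v_j$ of the certificate. By (7), $[\partial_t,D]$ is then admissible too.

**Lemma 5.2** *If $D$ is admissible, then*

$$\Delta_\pi(D)=\sum_{i=1}^n\frac{\partial\Gamma_{m_\pi}}{\partial Y_i}(Y)\,DY_i$$

*does not depend on $\pi$. Here $\Gamma_{m_\pi}$ is differentiated as a function on $\mathcal Y^n$.*

**Proof** The vector $\zeta=D\Xi$ satisfies

$$\nabla P(\Xi)\cdot\zeta=0\ \text{ for every real polynomial $P$ with }P(\Xi)=0,\qquad v_j\zeta_{u_j}=\zeta_{v_j}\ \text{ for }j\le q.\tag{8}$$

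This linear system has coefficients in the subfield $\mathbb R(\Xi)$, so its solutions are spanned by solutions with entries in that subfield. The conclusion is linear in $\zeta$. It thus suffices to prove it for a solution $\zeta=V(\Xi)$, where $V$ is a rational vector field with a common denominator $Q$ and $Q(\Xi)\ne0$.

Let $\mathcal I$ be the ideal of rational functions that vanish on $\Xi$ and whose denominator is a power of $Q$. By (8), differentiation along $V$ preserves $\mathcal I$.

Take $z\in\Omega$ with $Q(\Xi(z))\ne0$, and let $\xi(\tau)$ be the analytic solution of $\xi'=V(\xi)$ with $\xi(0)=\Xi(z)$. For $P\in\mathcal I$, all derivatives of $P(\xi(\tau))$ vanish at $0$, so $P(\xi(\tau))=0$. Thus the polynomial equations of the certificate hold along $\xi$. So do the equations $v_ju_j'=v_j'$, which give $u_j=\log v_j$. The strict inequalities hold for small $|\tau|$.

The certificate therefore accepts the signals on this curve for small $\tau$ of both signs. By soundness, $\Gamma_{m^*}-\Gamma_{m_\pi}\ge0$ along the curve, with equality at $\tau=0$. Its derivative at $0$ vanishes, so all the $\Gamma_{m_\pi}$ have the same derivative there. This is the conclusion at $z$, and such points $z$ are dense. ■

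For a segment $r$ and $a\in\mathcal A$, the function $x_{r,a}=x_r-a|r|$ has no zero. Put

$$\omega_r=\sum_{a\in\mathcal A}\lambda_a\,\omega_{x_{r,a}}.$$

Lemma 5.2 gives one relation for each tie. The next lemma turns it into one relation for each tie and each free position, which is the source of the factor $K$.

**Lemma 5.3** *If $D$ is admissible and $t$ is free, then $\sum_{r\in m_\pi}(\partial_tx_r)\,\omega_r(D)$ does not depend on $\pi$.*

**Proof** On $\Omega$, the gains

$$\Gamma_{m_\pi}=\sum_{r\in m_\pi}\sum_a\lambda_a\,x_{r,a}\big(\log|x_{r,a}|-\log|r|\big)$$

are all the same element of $\mathbb F$. By Lemma 5.2, the quantity

$$W_\pi(D):=D\Gamma_{m_\pi}-\Delta_\pi(D)=\sum_{r\in m_\pi}\sum_a\lambda_a\,x_{r,a}\,\omega_{x_{r,a}}(D)$$

is therefore independent of $\pi$. The same holds for the admissible derivation $[\partial_t,D]$. By (7), the sum in the statement equals $\partial_t\big(W_\pi(D)\big)-W_\pi([\partial_t,D])$. ■

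Let $E$ be the union of the sets $E_\pi$. By (b), $|E|\ge R(5J-1)$.

**Lemma 5.4** *The forms $\omega_r$, $r\in E$, are linearly independent over $\mathbb F$.*

**Proof** By (a) and (c), the segments of $E$ have free end-points. So the equations $x_{r,a}=0$, for $r\in E$ and $a\in\mathcal A$, define distinct hyperplanes in the complexified space of free sums. Analytic continuation around one of them adds $2\pi\sqrt{-1}$ to its logarithm and leaves the others unchanged.

A polynomial relation between the free sums and these logarithms would thus survive all integer shifts of the logarithms by $2\pi\sqrt{-1}$. This forces the polynomial to be zero, so these functions are algebraically independent over $\mathbb R$.

In characteristic zero, any values prescribed on algebraically independent elements are attained by some derivation [15, Chapter VIII]. Choose $DS_t=0$ for all free $t$, and choose the values $D\log|x_{r,a}|$ arbitrarily. Then $(\omega_r(D))_{r\in E}$ can be any vector of $\mathbb F^E$. ■

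**Proof of Theorem 2.1** At a change-point $s$ of $m_\pi$, between the segments $r$ and $r'$, call $\omega_r(D)-\omega_{r'}(D)$ the *jump* of $m_\pi$ at $s$. Impose the following $q+2R$ linear conditions on $D$:

- $D$ is admissible;
- for each $\pi$, the jump of $m_\pi$ at $t_\pi$ is zero;
- for each $\pi$, $\omega_r(D)=0$ for the first segment $r$ of $E_\pi$.

Let $t<n$ be free. By summation by parts, the sum in Lemma 5.3 is the sum, over the change-points $s$ of $m_\pi$, of $\partial_tS_s$ times the jump at $s$. Only $s=t$ and $s=t_\pi$ can contribute, and the jump at $t_\pi$ is zero. So the sum is the jump at $t$ if $t$ is a change-point of $m_\pi$, and is zero otherwise.

By Lemma 5.3, the jump vanishes at every free change-point that is not common to all $R$ segmentations. By (c) and the third condition, $\omega_r(D)=0$ for all $r\in E$.

The $|E|$ independent forms of Lemma 5.4 therefore lie in the span of our $q+2R$ conditions. Hence

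$$q\ge|E|-2R\ge R(5J-3)\ge RJ\ge q^*.\qquad■$$

## 6 The quadratic loss

The quadratic loss involves no logarithm, and we have no lower bound for programs that exploit its formula. The example of Section 4 does limit methods that rely only on the convexity of $\Phi$ and on its evaluation at chosen points.

**Proposition 6.1** *Let $n\ge10^4$ and $100\le K\le n/2$. There is a real signal with the following property. For every segmentation $m$ in $K$ segments and every set $\mathcal Q$ of fewer than $q^*$ reals, there is a smooth $\Phi$ with $\Phi''>0$, equal to $y^2$ near $\mathcal Q$, for which $m$ does not maximize (1).*

**Proof** Apply Lemma 5.1 to $y^2$. Choose a point of $\Omega$ at which distinct segments with no end-point among the $t_\pi$ have distinct means. This only excludes finitely many hyperplanes.

If $m$ is none of the $m_\pi$, take $\Phi(y)=y^2$. Otherwise, at least $(R-1)(5J-1)$ segments of $E$ lie outside $m$. Only $2R$ segments of the optimal segmentations have an end-point among the $t_\pi$. So at least

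$$(R-1)(5J-1)-2R\ge RJ\ge q^*$$

segments of $E$ outside $m$ have a mean that is shared with no other segment of an optimal segmentation. One of these means is not in $\mathcal Q$. Add to $y^2$ a sufficiently narrow and small positive smooth bump at this mean. The gain of $m$ is unchanged, and that of another $m_\pi$ increases. ■

Consider an algorithm that is exact for every such $\Phi$, and that learns about $\Phi$ only through its values and derivatives at chosen points. On this signal it must use at least $q^*$ points, even when the loss is quadratic.

## A Lemmas and proofs

Both lemmas concern the Poisson loss.

### A.1 Comparing end-points without computing them

**Lemma A.1** *For nonnegative observations, once the sums $S_t$ are known, a program performs each operation required in Theorem 1.3 in $O(1)$ steps.*

**Proof** If $x_r=0$, then $c_r=0$, and a sublevel set of $g_r$ is empty or is a half-line ending at $\log(c/|r|)$.

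Otherwise $c_r=x_r-x_r\log(x_r/|r|)$, and comparing $c$ with $c_r$ decides whether a sublevel set is empty. Its end-points are the roots of a function $f(\mu)=e^\mu-a\mu-b$ with $a>0$. We store a root as the pair $(a,b)$ and its side of the minimizer $\log a$.

To compare a stored root with an explicit number $\mu$, it suffices to know the signs of $\mu-\log a$ and of $f(\mu)$. The latter is positive if $a\mu+b\le0$, and otherwise is the sign of $\mu-\log(a\mu+b)$.

To compare a root $\theta$ of $f$ with a root of $\tilde f(\mu)=e^\mu-\tilde a\mu-\tilde b$, we likewise need the signs of $\theta-\log\tilde a$ and of $\tilde f(\theta)=(a-\tilde a)\theta+b-\tilde b$. Each takes at most one comparison of $\theta$ with an explicit number. ■

### A.2 From counts to real signals

Passing from integer to real inputs by scaling is in the spirit of [22]. We use symbolic perturbation [10] and grid-based series [12], and include the facts that we need.

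**Lemma A.2** *Suppose that a program is exact on all signals of positive integers, and that each of them admits a run of at most $q$ steps. Then countably many sound certificates of size at most $q$ accept all positive real signals.*

**Proof** *Scales.* For small positive $\varepsilon_1,\dots,\varepsilon_{n+1}$, put

$$\xi_{i,0}=\varepsilon_i,\qquad\xi_{i,j+1}=-1/\log\xi_{i,j}\quad(0\le j<q).$$

List $\xi_{1,q},\dots,\xi_{1,0},\xi_{2,q},\dots,\xi_{n+1,0}$ as $\xi_1,\dots,\xi_d$. A sequence of vectors $\varepsilon$ is *good* for a positive real signal $Y$ if:

- the numbers $X_i=(Y_i+\varepsilon_i)/\varepsilon_{n+1}$ are integers;
- $\xi_1\to0$, and $\xi_{b+1}=o(\xi_b^M)$ for all $b<d$ and all $M$.

Good sequences exist. Choose $\varepsilon_1,\dots,\varepsilon_n$ successively, each small enough and with $Y_i+\varepsilon_i$ rational. Then take for $1/\varepsilon_{n+1}$ a large common multiple of the denominators.

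*Series.* A monomial $\xi^\alpha$, $\alpha\in\mathbb Z^d$, is *small* if its last nonzero exponent is positive. One monomial is smaller than another if their ratio is small. This is a total order.

For an integer $M\ge0$ put $z_b=\xi_b/(\xi_1\cdots\xi_{b-1})^M$. The $z_b$ form a basis of the group of monomials, and they tend to $0$ along good sequences. Each $\xi_b$ is a monomial in $z$ with nonnegative exponents. Hence so is any given small monomial, once $M$ is large.

A *series* is a formal sum of monomials that, for some $M$, is a monomial times a power series in $z$. It is *convergent* if this power series converges near $0$. Both properties persist when $M$ increases. A convergent series has a value at all late terms of a good sequence.

By Dickson's lemma, the monomials of a power series are multiples of finitely many of them. Factor out the largest of these and increase $M$. This writes any nonzero series as

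$$f=c\,\xi^\alpha(1+\sigma),\qquad c\ne0,$$

where $\sigma$ is a power series in $z$ without constant term. If $f$ is convergent then so is $\sigma$, and the value of $f$ eventually has the sign of $c$. Moreover,

$$\frac1f=c^{-1}\xi^{-\alpha}\sum_{l\ge0}(-\sigma)^l,\qquad\log f=\log c-\sum_{i,j}\frac{\alpha_{i,j}}{\xi_{i,j+1}}-\sum_{l\ge1}\frac{(-\sigma)^l}{l}\quad(c>0).\tag{9}$$

After $j$ logarithms, only scales $\xi_{i,j'}$ with $j'\le j$ occur. So a run of at most $q$ steps on the inputs $X_i$ can be carried out on convergent series, and it eventually agrees with the numerical computation.

*Certificates.* A *type* consists of such a run and a declaration for each register that is tested, inverted or passed to a logarithm. The declaration is either "zero", or a leading monomial in the scales available at that step together with the sign of its coefficient. It must be consistent with the run. There are countably many types.

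Given a type, carry out the run with the $Y_i$ as indeterminates. A declaration "zero" imposes the vanishing of all coefficients. A declared leading monomial imposes the vanishing of the coefficients of all larger monomials, which we then delete, and the sign of its own coefficient $c$. We introduce variables for $c$ and $c^{-1}$, and one for $\log c$ if the step is a logarithm. We then continue with (9).

Each coefficient in (9) is a finite sum, so all coefficients are polynomials in finitely many variables. By Hilbert's basis theorem, finitely many of the imposed equations imply the others. We obtain a certificate of size at most $q$.

*Soundness.* Suppose this certificate accepts $Y$. Along a good sequence for $Y$, the run is eventually a run on the integer signal $X$, so its output is optimal for $X$. For the Poisson loss,

$$\Gamma_m(\lambda Y)=\lambda\Gamma_m(Y)+(\lambda\log\lambda)S_n,$$

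so scaling does not change the optimal segmentations. The output is therefore optimal for $(Y_i+\varepsilon_i)_{i\le n}$, and by continuity for $Y$.

*Covering.* Let $Y$ be any positive real signal, and take a good sequence for it. There are finitely many runs of at most $q$ steps, so one of them occurs along a subsequence. Carrying it out on series defines a type whose certificate accepts $Y$. ■
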